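# Mixup Can Reduce Many-Field Factorization Machines to Chance, Even with Infinite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** MixFM trains a factorization machine (FM) on its data together with convex combinations of pairs of samples, and it has been argued to generalize better than a plain FM. We show that no such guarantee holds in general, even with infinite data. We construct noiseless tasks on $\tau$ independent one-hot fields with $m$ features that an FM of embedding size $\tau$ solves exactly. On one of them, with equally many mixed and natural samples and embedding size $d\le m/\tau$, every near-minimizer and every stationary point of the logistic MixFM objective has AUC at most $1/2+O(\tau^{-1/6})$. On another, if the share $\nu$ of mixed samples lies between a constant multiple of $\tau^{-1/2}$ and $0.9$, an FM whose objective is at most $\ln 2$ improves on the test loss $\ln 2$ by only $O(1/(\nu\tau)+d/m)$. For $\tau\le d\le m$ and fields with at least $2\tau$ values, this order is attained, and the threshold $\tau^{-1/2}$ is sharp. For the squared loss, with quadratic targets on finitely many hidden types and $d=o(m)$, we determine the limit of MixFM as the fields grow, together with its exact worst-case distortion.

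**Index Terms.** Factorization machines, Mixup, lower bounds, positive semidefinite matrices.

## 1 Introduction

Click prediction works with records made of many categorical fields, each encoded as a one-hot vector. Factorization machines [2] score such a record through inner products of feature embeddings. Many pairs of features never occur together, so their inner products never enter the training loss. Wu et al. [1] proposed MixFM, which applies Mixup [3] so that these pairs do occur together. They report gains on five datasets. From a comparison of two Rademacher bounds, they conclude that MixFM generalizes better than FM.

Those bounds control the gap between training and test error. They leave open what MixFM converges to when the gap disappears, and this limit caps what any sharper analysis could deliver.

We show that the limit can be almost useless, and that the newly created pairs are the cause. A mixed sample contains two values of the same field, which a natural record never does. A plain FM relies on these within-field inner products being unconstrained: it makes them large in order to express negative interactions between fields. MixFM penalizes them. In our examples, removing the obstruction takes an embedding size proportional to the number of *features*, whereas a plain FM needs only the number of *fields*.

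All results concern independent, uniformly distributed one-hot fields and the infinite-data objective. The contributions are as follows.

- We prove lower bounds in both metrics of [1], LogLoss and AUC, on noiseless tasks that a plain FM solves. They cover every near-minimizer and every stationary point, with no restriction on the norms of the parameters (Theorem 5.2).
- For sufficiently large fields and $\tau\le d\le m$, we show that the LogLoss bound has the right order in $\tau$, $d/m$ and $\nu$ simultaneously. A vanishing share $\nu\asymp\tau^{-1/2}$ of mixed samples separates success from failure (Theorem 5.4).
- For the squared loss, we identify the large-field limit of MixFM as a weighted projection onto the positive semidefinite cone, and we find its worst-case shrinkage and correlation exactly (Theorems 5.5 and 5.6).

## 2 Related Work

The regularization view of Mixup was developed by Zhang et al. [4] and Carratino et al. [5], and [1] adapts it to FMs. Benefits have been proved for linear classification [6] and for feature learning [7].

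Several failures are also known. Guo et al. [8] identified collisions between mixed and natural points. Chidambaram et al. [9] proved that such collisions cause misclassification on three collinear points when the mixing weight concentrates near $1/2$. Sohn et al. [10] showed that margins can shrink without collisions, and Liu et al. [11] studied over-training on the label noise that Mixup creates. Hanselle et al. [12] give a scalar quadratic model on which Mixup and empirical risk minimization differ. Our examples have no collisions and infinite data, and they work for every fixed Beta law. They reach chance level and come with matching constructions.

For plain FMs, Blondel et al. [13] and Lin et al. [14] discuss the bias caused by the positive semidefinite Gram matrix. In particular, [14] shows experimentally, on dense inputs, that negating the labels can make an FM underfit. These are the closest precedents for our mechanism. In our setting the plain FM represents the target exactly, and it is Mixup that introduces the bias.

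Our proofs use the trace–rank argument behind Welch's bound [15], a block-matrix inequality of Ando and Lin [16] (see also [17]), and Bonami's lemma [18].

## 3 Preliminaries

### 3.1 Factorization Machines and MixFM

Let $\mathcal F_d$ be the class of functions

$$
f(x)=w_0+\sum_{j=1}^m w_jx_j+\sum_{j<l}\langle v_j,v_l\rangle x_jx_l,\qquad v_j\in\mathbb R^d .
$$

MixFM [1, Definition 4.1] minimizes the average loss on $n$ natural and $n'$ mixed samples. Put $\nu=n'/(n+n')$. The default in [1] is $\nu=1/2$, and we assume $0<\nu\le0.9$ throughout.

Let $\lambda=1$ with probability $1-\nu$ (a *natural* sample). Otherwise let $\lambda=\max(\lambda',1-\lambda')$ with $\lambda'\sim\mathrm{Beta}(\alpha,\beta)$ (a *mixed* sample). Write $\bar\lambda=1-\lambda$. Let $(x,y)$ and $(x',y')$ be independent examples, independent of $\lambda$. A tilde denotes mixing, as in $\tilde x=\lambda x+\bar\lambda x'$. The infinite-data MixFM objective and the test risk are

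$$
\mathcal L(f)=\mathbb E\,\ell(f(\tilde x),\tilde y),\qquad R(f)=\mathbb E\,\ell(f(x),y).
$$

Except in Section 5.3, $\ell(z,y)=\ln(1+e^z)-yz$. The AUC is the probability that a random positive example scores above an independent random negative one, with ties counted as one half. The letters $c,C$ denote positive constants that depend only on $(\alpha,\beta)$ and may change between occurrences.

### 3.2 Data Model

There are $\tau\ge2$ fields with $q=NT$ values each, so $m=\tau q$. The values of a field are grouped into $N$ *cells*, and each cell contains one feature of each of $T$ *types*. Independently in each field $a$, a record chooses a uniform cell $e_a$ and a uniform type $t_a$, and activates the feature $j_a=(e_a,t_a)$. The label depends only on the types. The learner sees the one-hot vector $x$ and is told neither cells nor types.

For $1/2<\lambda<1$, the vector $\tilde x$ determines both parents and $\tilde y$. Conflicting labels therefore play no role.

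## 4 Methodology

### 4.1 Scores of Mixed Samples

Expanding the definition of an FM gives

$$
\begin{aligned}
f(\tilde x)={}&w_0+\sum_a(\lambda w_{j_a}+\bar\lambda w_{j'_a})
+\sum_{a<b}\langle\lambda v_{j_a}+\bar\lambda v_{j'_a},\,\lambda v_{j_b}+\bar\lambda v_{j'_b}\rangle\\
&+\lambda\bar\lambda\sum_a\mathbf 1\{j_a\ne j'_a\}\langle v_{j_a},v_{j'_a}\rangle .
\end{aligned}\tag{1}
$$

We call the last sum the *within-field term*. It vanishes on natural records.

A Gram matrix has nonnegative total sum, so negative entries between fields must be offset elsewhere. One place is the within-field term. The other is the diagonal $\|v_j\|^2$, which an FM never evaluates and which may be arbitrarily large. The next lemma limits this second route in terms of $d$.

**Lemma 4.1.** *Let $(u_e)$ be a finite family in $\mathbb R^d$, and let $A,B\ge0$. Suppose that every index set $S$ satisfies*

$$
\sum_{e\in S}\sum_{e'\ne e}|\langle u_e,u_{e'}\rangle|\le A\sqrt{|S|}+B .
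$$

*Then $\sum_{e\ne e'}\langle u_e,u_{e'}\rangle\ge-8(A\sqrt d+B)$.*

### 4.2 The Window Task

**Definition 4.2 (Window task).** Take $T=2$, write the types as signs $s_a=\pm1$, and let $U=\tau^{-1/2}\sum_as_a$. For an offset $\varepsilon\in[0,1/20]$, let $\theta_1$ and $\theta_2$ be the standard normal quantiles of levels $1/4+\varepsilon$ and $3/4+\varepsilon$. The label is

$$
y=\mathbf 1\{\theta_1<U<\theta_2\}.
$$

Thus a record is positive when its two types are nearly balanced. Note that $U$ is a linear function of $x$.

Choose $p_1,\dots,p_\tau\in\mathbb R^\tau$ with $\langle p_a,p_b\rangle=\mathbf 1\{a=b\}-1/\tau$. Let $g$ be the FM without bias or linear part that gives the embedding $sp_a$ to every feature of sign $s$ in field $a$. On records, $g=(1-U^2)/2$. Hence

$$
f^*=2g+(\theta_1+\theta_2)U-1-\theta_1\theta_2
$$

belongs to $\mathcal F_\tau$ and equals $-(U-\theta_1)(U-\theta_2)$ on records. After subtracting a small positive constant, it classifies every record correctly. **For $d\ge\tau$, a plain FM therefore has $\inf R=0$**, and every FM close enough to this infimum has AUC $1$.

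On mixed samples, Eq. (1) gives

$$
g(\tilde x)=-\frac1\tau\sum_{a<b}\tilde s_a\tilde s_b+\lambda\bar\lambda\Big(1-\frac1\tau\Big)\Lambda,
\qquad \Lambda=\sum_as_as'_a\mathbf 1\{j_a\ne j'_a\}.\tag{2}
$$

The first term has size $1$ and carries the signal. The second fluctuates on the scale $\sqrt\tau$. The next section shows that no other embedding of moderate size avoids this imbalance.

## 5 Theoretical Results

The proofs are given in Section 7.

### 5.1 Lower Bound for MixFM

On the window task, put

$$
Y=2y-1,\qquad f^\circ=2\,\mathbb E[YU]\,U,\qquad \eta^2=\frac1{\nu\tau}+\frac dm .
$$

The function $f^\circ$ is a linear model, and $f^\circ=0$ when $\varepsilon=0$. Call $f\in\mathcal F_d$ *admissible* if $\mathcal L(f)\le\mathcal L(f^\circ)+\eta^2$. Call it a *near-minimizer* if $\mathcal L(f)\le\inf_{\mathcal F_d}\mathcal L+1/\tau$.

**Lemma 5.1.** *Every near-minimizer is admissible. So is every stationary point of $\mathcal L$, with or without weight decay on the embeddings.*

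**Theorem 5.2.** *There is a constant $C_0=C_0(\alpha,\beta)$ such that the following holds whenever $C_0/\sqrt\tau\le\nu\le0.9$. For all $N,d\ge1$, every admissible $f\in\mathcal F_d$ on the window task satisfies*

$$
R(f)\ge\ln2-C\Big(\varepsilon^2+\frac1{\nu\tau}+\frac dm\Big).
$$

*If $\varepsilon>0$, it also satisfies*

$$
\mathrm{AUC}(f)\le\frac12+C\Big(\varepsilon+\sqrt{\eta/\varepsilon}\Big).
$$

**Corollary 5.3.** *Let $\nu=1/2$, $\varepsilon=\tau^{-1/6}/20$, $\tau\ge C$ and $\tau\le d\le m/\tau$. A plain FM attains AUC $1$ and arbitrarily small LogLoss. Every near-minimizer and every stationary point of MixFM has AUC at most $1/2+C\tau^{-1/6}$ and LogLoss at least $\ln2-C\tau^{-1/3}$.*

**Remark 1.** An increasing recalibration of the scores cannot repair the failure, since it preserves AUC. The failure also persists for large finite samples. Fix the task, and average the empirical objective over the mixed pairs, which Algorithm 1 of [1] redraws in each epoch. The loss is nonnegative and there are finitely many records. Almost surely as $n\to\infty$, this objective is therefore within a factor $1+o(1)$ of $\mathcal L$, uniformly in $f$. For all large $n$, every FM that does at least as well as $f^\circ$ on it is admissible.

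### 5.2 Tightness of the Bound

**Theorem 5.4.** *Consider the window task with $\tau\ge C$, $N\ge\tau$ and $\tau\le d\le m$.*

*(a) If $\varepsilon=0$ and $\nu\ge\tau^{-1/2}$, some $f\in\mathcal F_d$ has both $\mathcal L(f)$ and $R(f)$ at most $\ln2-c\eta^2$. In particular, $f$ is admissible.*

*(b) For every $\varepsilon$ and $\nu$, every near-minimizer satisfies $R(f)\le C\big((\nu\sqrt\tau)^{1/2}+\tau^{-1/2}\big)$.*

*(c) Let $\varepsilon=0$. If the two labels are exchanged, some $f\in\mathcal F_1$ has both $\mathcal L(f)$ and $R(f)$ at most $\ln2-c$. With the original labels, the same holds for some $f\in\mathcal F_\tau$ if the within-field term is deleted from Eq. (1).*

**Remark 2.** Take $\varepsilon=0$, $N\ge\tau$ and $\tau\le d=o(m)$, and let $\tau\to\infty$. The LogLoss of near-minimizers tends to $0$ if $\nu\sqrt\tau\to0$. It is at least $\ln2-o(1)$ if $\nu\sqrt\tau\ge C_0$. In the latter regime, a constant improvement over $\ln2$ requires $d=\Omega(m)$. Part (c) locates the obstruction in the sign of the interactions and in the within-field term.

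### 5.3 Exact Bias under the Squared Loss

Now let $\ell(z,y)=(z-y)^2$, let $T\ge2$ be arbitrary, and let

$$
y=F_1(t_1,\dots,t_\tau)+\sum_{a<b}M_{ab}(t_a,t_b).
$$

Here $F_1$ is a sum of functions of single types, and each $T\times T$ matrix $M_{ab}$ has zero row and column sums.

Let $\mathcal S$ be the space of symmetric $\tau T\times\tau T$ matrices whose $T\times T$ blocks have zero row and column sums. We use the Frobenius inner product divided by $T^2$. Write $W^{\rm in}$ for the block-diagonal part of $W$, and $W^{\rm off}=W-W^{\rm in}$. The blocks $M_{ab}$ form a matrix $M\in\mathcal S$ with $M^{\rm in}=0$. Define

$$
\sigma=\mathbb E(\lambda^2+\bar\lambda^2)^2,\qquad
\kappa=\frac{\mathbb E(\lambda^3+\bar\lambda^3)}{\sigma},\qquad
\omega=\frac{2\,\mathbb E\lambda^2\bar\lambda^2}{\sigma}\in\Big(0,\frac12\Big].
$$

Let $\widehat W$ be the unique minimizer of

$$
J(W)=\|W^{\rm off}-\kappa M\|^2+\omega\|W^{\rm in}\|^2\quad\text{over } W\in\mathcal S,\ W\succeq0,\tag{3}
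$$

and put $X=\widehat W^{\rm off}$.

**Theorem 5.5.** *Fix $\tau$, $T$, the target and the law of $\lambda$. Let $N\to\infty$ with $\tau T\le d=o(N)$. If $f_N\in\mathcal F_d$ and $\mathcal L(f_N)-\inf_{\mathcal F_d}\mathcal L\to0$, then*

$$
\mathbb E\Big(f_N(x)-F_1-\sum_{a<b}X_{ab}(t_a,t_b)\Big)^2\to0 .
$$

MixFM thus recovers the main effects and replaces the interaction $M$ by $X$. The next theorem bounds how different these can be.

**Theorem 5.6.** *Let $\rho=1+\omega(\tau-1)$. For every $M\ne0$,*

$$
\frac{\langle X,M\rangle}{\kappa\|M\|^2}\ge\frac1\rho,
\qquad
\frac{\langle X,M\rangle}{\|X\|\,\|M\|}\ge\frac{2\sqrt\rho}{1+\rho}.
$$

*For $\tau,T\ge3$, each bound is attained. Moreover, in that case some $M\neq0$ is mapped to $\kappa M/\rho$, while $-M$ is mapped to $-\kappa M/(1+\omega/(\tau-1))$. For $\tau=2$, one always has $X=\kappa M/(1+\omega)$.*

**Remark 3.** The regularizer in [1, Theorem 5.4] is derived for centered inputs and depends only on the scores of natural records. It cannot capture the term $\omega\|W^{\rm in}\|^2$. For uniform $\lambda'$ and $\nu=1/2$, we have $\kappa=45/44$ and $\omega=1/22$. The worst retained share $1/\rho$ is about $0.71$ with ten fields and equals $1/3$ with forty-five. The bias is mild when there are few fields, so our results are compatible with the gains measured in [1].

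## 6 Conclusion

We showed that MixFM has a bias that more data cannot remove. With many fields, it can reduce a perfectly learnable task to chance level. We matched the LogLoss bound up to constants and computed the bias exactly for the squared loss.

The constants in the logistic results are not optimized, and we do not claim that the AUC exponent is sharp. The results concern the FM formula evaluated on the mixed vector, as defined in [1]. They do not cover the saliency-guided variant SMFM, whose sampling law depends on the current model.

## 7 Detailed Proofs

We first record a consequence of Eq. (1). Center the embeddings within cells:

$$
u_{e,t}=v_{(e,t)}-\frac1T\sum_{t'}v_{(e,t')}.
$$

Condition on $\mathcal C=(\lambda,(e_a),(e'_a))$. The $2\tau$ types remain independent and uniform. Each summand of Eq. (1), after expanding the inner products, involves at most two types, and each pair of types occurs in exactly one summand. The orthogonal Hoeffding (ANOVA) decomposition of $f(\tilde x)$ thus has order at most two. Its components on the pairs $\{t_a,t_b\}$, $\{t'_a,t'_b\}$ and $\{t_a,t'_b\}$ are, respectively,

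$$
\lambda^2\langle u_{e_a,t_a},u_{e_b,t_b}\rangle,\qquad
\bar\lambda^2\langle u_{e'_a,t'_a},u_{e'_b,t'_b}\rangle,\qquad
\lambda\bar\lambda\langle u_{e_a,t_a},u_{e'_b,t'_b}\rangle.\tag{4}
$$

The third formula holds whenever $e_a\ne e'_b$, including the case $a=b$.

### Proof of Lemma 4.1

Order the vectors by decreasing norm. For $k\ge1$, let $S_k$ consist of the first $2^kd$ indices, or all indices if there are fewer.

Suppose that $S_{k+1}\setminus S_k$ contains a nonzero vector, and let $\theta>0$ be the largest squared norm in it. Then $|S_k|=2^kd$, and every vector in $S_k$ has squared norm at least $\theta$. The matrix of cosines on $S_k$ has trace $|S_k|$ and rank at most $d$. Its squared Frobenius norm is therefore at least $|S_k|^2/d=2^k|S_k|$. Since $|\cos|\ge\cos^2$,

$$
\theta|S_k|(2^k-1)\le\sum_{e\ne e'\in S_k}|\langle u_e,u_{e'}\rangle|\le A\sqrt{2^kd}+B .
$$

Consequently,

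$$
\sum_{e\in S_{k+1}\setminus S_k}\|u_e\|^2\le\theta|S_k|\le2^{1-k/2}(A\sqrt d+B).
$$

Summing over $k$ gives $\sum_{e\notin S_1}\|u_e\|^2\le5(A\sqrt d+B)$. As $\|\sum_{e\notin S_1}u_e\|^2\ge0$, the pairs of distinct indices outside $S_1$ contribute at least $-5(A\sqrt d+B)$. The pairs meeting $S_1$ contribute at least $-2(A\sqrt{2d}+B)\ge-3(A\sqrt d+B)$. ∎

### Proof of Lemma 5.1

The first claim follows from $f^\circ\in\mathcal F_d$ and $1/\tau\le\eta^2$.

For the second, regard $\mathcal L$ as a convex differentiable function of $(w_0,w,W)$, where $W=(\langle v_j,v_l\rangle)_{j<l}$. At a stationary point the gradient in $(w_0,w)$ vanishes. Differentiating along a common rescaling of the embeddings gives $\langle\nabla_W\mathcal L,W\rangle\le0$, with equality if there is no weight decay. Since $f^\circ$ has $W=0$, convexity yields

$$
\mathcal L(f^\circ)\ge\mathcal L(f)-\langle\nabla_W\mathcal L,W\rangle\ge\mathcal L(f).\qquad∎
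$$

### Proof of Theorem 5.2

We may assume that $\varepsilon$ and $\eta$ are below a small constant, since otherwise both claims hold after enlarging $C$. Taking $C_0$ large also makes $\tau$ large. Put $\delta=\varepsilon^3+\eta$, and note that $\tau^{-1/2}\le\eta$.

*Step 1: moments of the label.* Define

$$
\mu_0=\mathbb EY,\qquad\mu_1=\mathbb E[YU],\qquad\mu_2=-\tau\,\mathbb E[Ys_1s_2].
$$

By symmetry, the part of $Y$ of degree at most two in the signs is $\mu_0+\mu_1U-\frac{\mu_2}\tau\sum_{a<b}s_as_b$.

By the Berry–Esseen theorem, the distribution function of $U$ is within $\tau^{-1/2}$ of the normal one. Hence $|\mu_0|\le C/\sqrt\tau$, and each label has probability at least $1/3$. Also, $\mu_1$ is within $C/\sqrt\tau$ of $2(\varphi(\theta_1)-\varphi(\theta_2))$, where $\varphi$ is the normal density. This expression vanishes at $\varepsilon=0$, and its derivative in $\varepsilon$ is $2(\theta_2-\theta_1)\in[2,4]$.

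Expanding $U^2$ shows that $\mu_2=\frac{2\tau}{\tau-1}\mathbb E[y(1-U^2)]$, and the window lies in $[-0.85,0.85]$. Altogether,

$$
2\varepsilon-\frac C{\sqrt\tau}\le\mu_1\le4\varepsilon+\frac C{\sqrt\tau},\qquad|\mu_1|\le1,\qquad\frac16\le\mu_2\le4.\tag{5}
$$

*Step 2: comparison with the linear model.* Let $\psi(z)=\ln\cosh z$, so that

$$
\ell(z,\tilde y)=\ln2+\psi(z/2)-\tilde Yz/2 .
$$

We use the elementary bounds

$$
c\min(z^2,|z|)\le\psi(z)\le\min(z^2/2,|z|),\qquad pz\le\psi(z)+p^2\quad(|p|\le1).\tag{6}
$$

The last holds because the convex conjugate of $\psi$ is $\frac{1+p}2\ln(1+p)+\frac{1-p}2\ln(1-p)\le p^2$.

Put $z_0=\mu_1\tilde U$, $h=(f-f^\circ)(\tilde x)/2$ and $r=\mathbb E[h^2\mid\mathcal C]^{1/2}$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation conditional on a natural and on a mixed sample, and put $r_k=\mathbb E_kr$. The loss of $f$ minus that of $f^\circ$ equals

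$$
D+(\tanh z_0-\tilde Y)h,\qquad D=\psi(z_0+h)-\psi(z_0)-h\tanh z_0\ge0 .
$$

Given $\mathcal C$, the function $h$ is a polynomial of degree at most two in independent uniform signs. Bonami's lemma [18, Chapter 9] states that such a polynomial satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$. By the Paley–Zygmund inequality, $|h|\ge r/2$ with conditional probability at least $1/144$. By Chebyshev's inequality, $|z_0|>17$ with conditional probability at most $1/289$. When $|z_0|\le17$, convexity and the lower bound on $\psi''$ on $[-18,18]$ give $D\ge c\min(h^2,|h|)$. Therefore

$$
\mathbb E[D\mid\mathcal C]\ge c\,\psi(r).
$$

Since $T=2$, we can write $u_{e,s}=su_e$. Put $G_{ee'}=\langle u_e,u_{e'}\rangle$ for $e\ne e'$, and $G_{ee}=0$. By Eq. (4),

$$
\mathbb E[\tilde Yh\mid\mathcal C]=\mathbb E[(\mu_0+z_0)h\mid\mathcal C]
-\frac{\mu_2}{2\tau}\sum_{a<b}\big(\lambda^3G_{e_ae_b}+\bar\lambda^3G_{e'_ae'_b}\big).
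$$

We have $|\tanh z-z|\le|z|^3/3$ and $\mathbb E[\tilde U^6\mid\mathcal C]\le15$. Thus the conditional $L^2$ norm of $\tanh z_0-z_0-\mu_0$ is at most $C\delta$. Define

$$
Q=\max\Big(0,\,-\frac1\tau\sum_{a\ne b}\mathbb E\,G_{e_ae_b}\Big).
$$

The Cauchy–Schwarz and Jensen inequalities, together with $0\le\mu_2\le4$, give

$$
\mathbb E_k\big[\ell(f(\tilde x),\tilde y)-\ell(f^\circ(\tilde x),\tilde y)\big]\ge c\,\psi(r_k)-C\delta r_k-Q,\qquad k=0,1.\tag{7}
$$

*Step 3: the gain $Q$ from negative interactions is small.* Define

$$
\Gamma_0=\mathbb E\Big(\sum_{a\ne b}G_{e_ae_b}^2\Big)^{1/2},\qquad
\Gamma_1=\mathbb E\Big(\sum_aG_{e_ae'_a}^2\Big)^{1/2}.
$$

The components in Eq. (4) are orthogonal, and $\lambda$ is independent of the cells. Hence $\Gamma_0\le3r_0$ and $\Gamma_1\le2r_1/\mathbb E[\lambda'(1-\lambda')]\le Cr_1$.

Fix a set $S$ of cells. For $a\ne b$, put $\xi_{ab}=\mathbf 1\{e_a\in S\}|G_{e_ae_b}|$. Let $K$ count the fields whose chosen cell lies in $S$, and let $K_{ab}$ be the same count without fields $a$ and $b$. At most $\tau K$ of the $\xi_{ab}$ are nonzero, and $K\le2+K_{ab}$. By Cauchy–Schwarz,

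$$
\sum_{a\ne b}\frac{\xi_{ab}}{\sqrt{2+K_{ab}}}\le\sqrt\tau\Big(\sum_{a\ne b}G_{e_ae_b}^2\Big)^{1/2}.
$$

The count $K_{ab}$ is independent of $\xi_{ab}$ and has mean at most $|S|/N$. Taking expectations and applying Jensen's inequality gives

$$
\sum_{a\ne b}\mathbb E\,\xi_{ab}\le\sqrt{\tau(2+|S|/N)}\;\Gamma_0 .
$$

The left side, multiplied by $N^2$, is the sum of $|G_{ee'}|$ over $e\in S$ and $e'$ in a different field. The sum of $|G_{ee'}|$ over all pairs within a common field is at most $N^2\sqrt\tau\,\Gamma_1$. Lemma 4.1 therefore applies with

$$
A=N^2\sqrt{\tau/N}\,\Gamma_0,\qquad B=N^2\sqrt\tau\,(\sqrt2\,\Gamma_0+\Gamma_1).
$$

Removing the within-field pairs from its conclusion costs at most $B$, so $N^2\tau Q\le9(A\sqrt d+B)$. Since $m=2\tau N$,

$$
Q\le C\big(\eta\,r_0+r_1/\sqrt\tau\big).\tag{8}
$$

*Step 4: LogLoss.* Put $\delta'=\delta+1/(\nu\sqrt\tau)$. Average Eq. (7) with weights $1-\nu\ge0.1$ and $\nu$. By Eq. (8) and admissibility,

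$$
\eta^2\ge c\,\psi(r_0)-C\delta r_0+\nu\big(c\,\psi(r_1)-C\delta'r_1\big).
$$

The constants here do not depend on $C_0$. We may therefore take $\delta$ and $\delta'$ small enough for Eq. (6) to absorb each linear term into half of the corresponding $\psi$ term. Since $\nu\delta'^2\le4\delta^2$, we obtain

$$
\psi(r_0)+\nu\psi(r_1)\le C\delta^2 .
$$

It follows that $r_0\le C\delta$. Applying Eq. (6) with $p=1/(\nu\sqrt\tau)$ also gives

$$
r_1/\sqrt\tau\le\nu\psi(r_1)+1/(\nu\tau)\le C\delta^2 .
$$

Thus $Q\le C\delta^2$, and Eq. (7) with $k=0$ yields

$$
R(f)\ge R(f^\circ)-C\delta^2\ge\ln2-\mu_1^2-C\delta^2\ge\ln2-C(\varepsilon^2+\eta^2).
$$

*Step 5: AUC.* The claim is trivial unless $\varepsilon$ exceeds a large constant multiple of $\eta$. In that case Eq. (5) gives $\mu_1\ge\varepsilon$. Put $\Delta=\varepsilon+\sqrt{\eta/\varepsilon}$ and $\phi=f/(2\mu_1)$. On natural records,

$$
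\mathbb E|\phi-U|\le r_0/\mu_1\le C\Delta^2 .
$$

So, conditional on either label, $|\phi-U|\le\Delta$ except with probability $C\Delta$.

Every positive record has $U<\theta_2$. By Berry–Esseen, a negative record has $U>\theta_2+2\Delta$ with probability at least $1/2-C\Delta$. A random negative record therefore scores strictly above an independent positive one with probability at least $1/2-C\Delta$. ∎

Corollary 5.3 follows from Section 4.2, Lemma 5.1 and Theorem 5.2, since $\eta^2\le3/\tau$.

### Proof of Theorem 5.4

If $f\in\mathcal F_d$ and $\gamma\ge0$, then $\gamma f\in\mathcal F_d$. By Eq. (6),

$$
\mathbb E[\ell(\gamma f(\tilde x),\tilde y)\mid\lambda]\le\ln2-\frac\gamma2\,\mathbb E[\tilde Yf(\tilde x)\mid\lambda]+\frac{\gamma^2}8\,\mathbb E[f(\tilde x)^2\mid\lambda].\tag{9}
$$

Step 1 above requires only that $\tau$ be large. Given $\lambda$, the products $\tilde s_a\tilde s_b$ for $a<b$ are orthogonal and have second moments at most $1$. By Eq. (5),

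$$
\mathbb E[\tilde Y\tilde s_a\tilde s_b\mid\lambda]=-(\lambda^3+\bar\lambda^3)\frac{\mu_2}\tau\le-\frac1{24\tau}.
$$

The summands of $\Lambda$ in Eq. (2) are independent and bounded by $1$ in absolute value. Each has conditional mean $-1/q$ given either parent. Since $q\ge2\tau$,

$$
\mathbb E\Lambda^2\le2\tau,\qquad\big|\mathbb E[\tilde Y\Lambda\mid\lambda]\big|=|\mu_0|\tau/q\le C/\sqrt\tau .
$$

(a) These estimates give $\mathbb E[\tilde Yg(\tilde x)\mid\lambda]\ge c$. The second moment of $g(\tilde x)$ is at most $1$ on natural samples and at most $\tau$ on mixed samples. Take $\gamma$ to be a small constant multiple of $1/(\nu\tau)$. Then Eq. (9) bounds both $\mathcal L(\gamma g)$ and $R(\gamma g)$ by $\ln2-c/(\nu\tau)$. This settles the case $d/m\le1/(\nu\tau)$.

Otherwise $d\ge q$. Put $k=\min(\lfloor d/q\rfloor,\lfloor\tau/2\rfloor)$, so that $k\ge c\tau d/m$. Write $s(j)$ for the sign of feature $j$. Assign orthonormal vectors $o_j\in\mathbb R^d$ to the $kq$ features of the first $k$ fields, and set

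$$
v_j=Lo_j\ \text{ for these features},\qquad v_l=-\frac{s(l)}{L\tau}\sum_js(j)\,o_j\ \text{ for all others}.
$$

As $L\to\infty$, the mixed scores converge uniformly to $-\frac1\tau\sum_{a\le k<b}\tilde s_a\tilde s_b$. Given $\lambda$, this limit has inner product at least $k(\tau-k)/(24\tau^2)$ with $\tilde Y$, and second moment at most $k(\tau-k)/\tau^2$. With $\gamma=1/12$ and large $L$, Eq. (9) bounds both losses by $\ln2-cd/m$.

(b) On records we have $Yf^*=|f^*|$ and $|f^*|\ge\frac12\operatorname{dist}(U,\{\theta_1,\theta_2\})$. Berry–Esseen then gives $\Pr(|f^*|\le z)\le C(z+\tau^{-1/2})$ for all $z\ge0$. Hence

$$
R(\gamma f^*)\le\mathbb E\,e^{-\gamma|f^*|}\le C(1/\gamma+\tau^{-1/2}).
$$

On mixed samples, Eq. (2) gives $\mathbb E_1|f^*(\tilde x)|\le C\sqrt\tau$. Since $\ell(z,\tilde y)\le\ln2+|z|$,

$$
\mathcal L(\gamma f^*)\le C\big(1/\gamma+\tau^{-1/2}+\nu+\gamma\nu\sqrt\tau\big).
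$$

Choose $\gamma=(\nu\sqrt\tau)^{-1/2}$. The claim follows from $R\le\mathcal L/(1-\nu)\le10\mathcal L$.

(c) The scalar embeddings $v_j=s(j)/\sqrt\tau$ give the mixed score $\frac1\tau\sum_{a<b}\tilde s_a\tilde s_b+\lambda\bar\lambda\Lambda/\tau$. Given $\lambda$, it has inner product at least $c$ with $-\tilde Y$ and second moment at most $C$. If the within-field term is deleted, the score of $g$ has the same two properties with respect to $\tilde Y$. In both cases, apply Eq. (9) with a small constant $\gamma$. ∎

### Proof of Theorem 5.5

Implicit constants may depend on the fixed quantities in the theorem.

For distinct cells, let $G(e,e')$ be the matrix $(\langle u_{e,t},u_{e',t'}\rangle)_{t,t'}$, and put $G(e,e)=0$. Let $\mathbf W$ be the random matrix with off-diagonal blocks $G(e_a,e_b)$ and diagonal blocks $G(e_a,e'_a)$. Its mean $\overline W$ lies in $\mathcal S$.

Decompose the error $f(\tilde x)-\tilde y$ given $\mathcal C$. For $a<b$, write $G=G(e_a,e_b)$. By Eq. (4), the four pair components between fields $a$ and $b$ contribute

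$$
\mathbb E\big[\|\lambda^2G-\lambda M_{ab}\|^2+\|\bar\lambda^2G-\bar\lambda M_{ab}\|^2+2\lambda^2\bar\lambda^2\|G\|^2\big].
$$

Up to a constant independent of $f$, this equals $\sigma\,\mathbb E\|G-\kappa M_{ab}\|^2$. The components $\{t_a,t'_a\}$ with $e_a\ne e'_a$ contribute $\mathbb E[\lambda^2\bar\lambda^2]\,\mathbb E\|\mathbf W^{\rm in}\|^2$ in total. Hence

$$
\mathcal L(f)=c_*+\frac\sigma2\,\mathbb EJ(\mathbf W)+\mathrm{Low}(f)+\mathrm{Same}(f).\tag{10}
$$

Here $c_*$ does not depend on $f$. The term $\mathrm{Low}(f)$ is the mean square of the error components of order at most one. The term $\mathrm{Same}(f)\ge0$ comes from the components $\{t_a,t'_a\}$ with $e_a=e'_a$.

For an upper bound, write $\widehat W$ as the Gram matrix of vectors $p_{a,t}\in\mathbb R^{\tau T}$. Its diagonal blocks have zero sum, so $\sum_tp_{a,t}=0$. Give each feature of type $t$ in field $a$ the embedding $p_{a,t}$, and use $F_1$ as the linear part. When $e_a\ne e'_a$ for every $a$, we have $\mathbf W=\widehat W$ and no error of order at most one. The complementary event has probability at most $\tau/N$, and all scores are bounded. Thus

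$$
\inf_{\mathcal F_d}\mathcal L\le c_*+\frac\sigma2J(\widehat W)+O(1/N).
$$

Now apply Eq. (10) to $f_N$. Since $\omega>0$, we get $\mathbb E\|\mathbf W\|^2=O(1)$. Splitting $\mathbb EJ(\mathbf W)$ into mean and variance also gives

$$
J(\overline W)+\mathbb E\|\mathbf W^{\rm off}-\overline W^{\rm off}\|^2+\frac2\sigma\,\mathrm{Low}(f_N)\le J(\widehat W)+o(1).\tag{11}
$$

Fix $z\in\mathbb R^{\tau T}$. For a cell $e$ of field $a$, put $u_e=\sum_tz_{a,t}u_{e,t}$. Then $\sum_{e\ne e'}\langle u_e,u_{e'}\rangle^2=O(N^2)$. By Cauchy–Schwarz, Lemma 4.1 applies with $A=O(N^{3/2})$ and $B=0$. Therefore

$$
z^{\mathsf T}\overline Wz=N^{-2}\sum_{e\ne e'}\langle u_e,u_{e'}\rangle\ge-O\big(\sqrt{d/N}\big).
$$

Every limit point of the bounded sequence $\overline W$ is thus feasible for (3). By Eq. (11) and uniqueness of the minimizer, $\overline W\to\widehat W$, and the other two terms on the left of Eq. (11) tend to zero. Finally, the mean square in the theorem is at most

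$$
\frac{\mathrm{Low}(f_N)}{1-\nu}+\frac12\,\mathbb E\|\mathbf W^{\rm off}-X\|^2\to0.\qquad∎
$$

### Proof of Theorem 5.6

The positive semidefinite cone in $\mathcal S$ is self-dual. A feasible $W$ therefore minimizes (3) if and only if

$$
Z:=W^{\rm off}-\kappa M+\omega W^{\rm in}\succeq0\quad\text{and}\quad\langle Z,W\rangle=0.\tag{12}
$$

*The bounds.* Every positive semidefinite matrix with $\tau\times\tau$ blocks satisfies $\|Z^{\rm off}\|^2\le(\tau-1)\|Z^{\rm in}\|^2$ [16]. Indeed, writing $Z_{ab}=B_a^{\mathsf T}B_b$ gives

$$
\|Z_{ab}\|^2=\langle B_aB_a^{\mathsf T},B_bB_b^{\mathsf T}\rangle\le\tfrac12\big(\|Z_{aa}\|^2+\|Z_{bb}\|^2\big),
$$

and one sums over $a\ne b$.

Put $H=\kappa M-X$. At $\widehat W$, Eq. (12) gives $\langle H,X\rangle=\omega\|\widehat W^{\rm in}\|^2$, and hence

$$
\|H\|^2\le(\tau-1)\omega^2\|\widehat W^{\rm in}\|^2=(\rho-1)\langle H,X\rangle .
$$

Expanding, we obtain

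$$
(1+\rho)\kappa\langle X,M\rangle\ge\kappa^2\|M\|^2+\rho\|X\|^2 .
$$

In particular $X\ne0$. The arithmetic–geometric mean inequality gives the correlation bound, as in the usual proof of Kantorovich's inequality. For $\chi=\langle X,M\rangle/(\kappa\|M\|^2)$, Cauchy–Schwarz gives $(1+\rho)\chi\ge1+\rho\chi^2$, so $\chi\ge1/\rho$.

*Attainment.* Let $\tau,T\ge3$. Identify a two-dimensional space of zero-sum vectors in $\mathbb R^T$ isometrically with $\mathbb R^2$, and work with $2\times2$ blocks. Let $P$ have every block equal to $I_2$, and put

$$
E_0=I-P,\qquad W_0=\tau I-P .
$$

Let $W_1$ have blocks $(\tau-1)O^{a-b}$, where $O$ is the rotation by $2\pi/\tau$. Both $W_0$ and $W_1$ are positive semidefinite, are annihilated by $P$, and have diagonal blocks $(\tau-1)I_2$. Thus $E_1=W_1-W_0$ has zero diagonal blocks and is orthogonal to $E_0$. Since $E_0+E_1=W_1^{\rm off}$ has norm $(\tau-1)\|E_0\|$, we get $\|E_1\|^2=\tau(\tau-2)\|E_0\|^2$.

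For $\vartheta\in[0,1]$, take $\kappa M=\rho E_0+\vartheta E_1$. The feasible matrix $W=(1-\vartheta)W_0+\vartheta W_1$ satisfies Eq. (12) with $Z=(\rho-1)P$. Hence $X=E_0+\vartheta E_1$.

The choice $\vartheta=0$ gives $X=\kappa M/\rho$ and attains the first bound. The choice $\vartheta^2=\rho/(\tau(\tau-2))$ is allowed because $\rho\le(\tau+1)/2\le\tau(\tau-2)$. It gives the correlation

$$
\frac{2\rho}{\sqrt{(1+\rho)(\rho^2+\rho)}}=\frac{2\sqrt\rho}{1+\rho}.
$$

*Negation.* For $\kappa M=-\rho E_0$, take $W=\chi\rho P$ with $\chi=(\tau-1)/(\tau-1+\omega)$. Then $Z=(1-\chi)\rho W_0$ satisfies Eq. (12), so $X=\chi\kappa M$.

*Two fields.* For $\tau=2$, put $X=\kappa M/(1+\omega)$. The matrix $|X|=(X^2)^{1/2}$ is block diagonal. Therefore $W=X+|X|$ satisfies Eq. (12) with $Z=\omega(|X|-X)$. ∎
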